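\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Pb}{\mathsf{P}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcJ}{\mathcal{J}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mbN}{\mathbb{N}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Convergence of Estimators in LLS Analysis of Infinite Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend the consistency criterion of linear latent structure analysis
from finite-dimensional bodies to all measure-convex Borel sets of
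independent distributions. If one member of the set dominates the others,
pairwise orthogonality yields a single tail statistic that recovers every
parameter. An example with binary variables shows that in general no such
statistic exists.
\end{abstract}

\maketitle

\section{Introduction}

In linear latent structure (LLS) analysis, an individual is described by
the probabilities of answers to a long list of categorical questions.
Given these probabilities, the answers are independent. A population is
described by a mixing distribution on a convex set $Q$ of such probability
vectors.

\citet{KYA} studied the estimator of the mixing distribution obtained by
replacing each individual's vector with its conditional expectation given
the first $n$ answers. For a compact finite-dimensional body $Q$, their
main theorem says that this estimator is consistent for all mixing
distributions exactly when the independent distributions are pairwise
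orthogonal. Their argument passes through {\em orthogonality in aggregate}:
the vector of an individual can be read off from the infinite sequence of
answers. They obtain this outside a null set that depends on the mixing
distribution, and ask whether the null set can be removed.

In this article we drop both finite dimension and compactness. We assume
only that $Q$ is Borel and contains the barycenters of the measures it
carries, which is what keeps conditional expectations inside $Q$. The
criterion remains true, and the question about the null set has two
answers. The null set can be removed if $Q$ is $\sigma$-compact, or if each
member of $Q$ is bounded by a multiple of one fixed member. Both hypotheses
hold in the original setting. In general it cannot be removed, even for
binary questions.

The compact case is close to two known groups of results. Estimation of a
linear functional over a convex model is governed by the Hellinger modulus
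of continuity \citep{DL}, and for compact models additive statistics are
nearly optimal \citep{JN,PW}. Next, \citet{MPW} proved that a continuous
kernel on a $\sigma$-compact parameter space admits a strongly consistent
estimator if it maps orthogonal mixing measures to orthogonal mixtures.
Our criterion and our $\sigma$-compact case are applications of these
ideas, and we give short direct proofs of them.

The main novelty lies beyond $\sigma$-compactness, where the implication
just quoted is false for general kernels \citep{MPW}. The underlying
phenomenon was found by \citet{Blackwell}: no Borel function identifies
limits in probability of arbitrarily dependent sequences
\citep[see the survey by][]{Weiz}. Mokobodzki's separation theorem,
reported by \citet{Tal}, needs no compactness, but it uses an additional
set-theoretic axiom and gives universally measurable sets. For Gaussian
noise, \citet{LPP} give sufficient conditions for Borel recovery and a
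criterion for detection of compact sets of signals. We obtain a Borel
statistic without compactness, entropy bounds or additional axioms. Our
example shows that Blackwell's obstruction persists when the observations
are independent and finite-valued and the parameter set is measure-convex.
To our knowledge, both facts are new.

Section \ref{sec:prelim} collects standard tools, and section
\ref{sec:problem} describes the model. The main theorem is stated in
section \ref{sec:main} and deduced there from the lemmas of section
\ref{sec:lemmas}. In section \ref{sec:disc} we discuss orthogonality in
aggregate, the speed of convergence, and the role of measure convexity.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Basic notions and notation}

For a metric space $E$, we write $\mcB(E)$ for the Borel $\sigma$-algebra
and $\mcP(E)$ for the Borel probability measures with the weak topology.
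Orthogonality of measures is denoted by $\perp$, and the closure of $B$ by
$\overline{B}$.

A set is {\em meager} if it is a countable union of nowhere dense sets, and
{\em comeager} if its complement is meager. In a complete separable metric
space comeager sets are dense, and for every nonmeager Borel set $B$ there
is an open ball $U$ with $U\setminus B$ meager \citep[8.4, 8.26]{Kechris}.

\subsection{Two facts from convex analysis}

We use the minimax theorem of \citet{Fan} in the following form. Let
$\mcS$ be a vector space and $K$ a compact metric space. If $R(S,\beta)$ is
convex in $S\in\mcS$ and continuous in $\beta\in K$, then
\begin{equation}
\label{eq:minimax}
\inf_S\max_{\beta\in K}R(S,\beta)=
\max_{\mu\in\mcP(K)}\inf_S\int R(S,\beta)\,\mu(d\beta).
\end{equation}

We also use weak compactness together with Mazur's lemma. If
$\|h_n\|\le\eps$ in a Hilbert space, then there are a vector $h$ with
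$\|h\|\le\eps$ and finite convex combinations $h'_n$ of
$h_n,h_{n+1},\dots$ with $\|h'_n-h\|\le2^{-n}$.

\subsection{Approximation of Borel sets}

The next lemma is the usual device behind Choquet's capacitability theorem.
Here $s$ is a finite sequence of natural numbers, $sn$ is its extension by
$n$, and $\sigma|k$ consists of the first $k$ terms of
$\sigma\in\mbN^\mbN$.

\begin{lemma}
\label{lm:scheme}
Let $T$ be a Borel subset of a compact metric space. There are Borel sets
$T_s$ such that $T_\varnothing=T$, the sets $T_{sn}$ increase to $T_s$ as
$n\to\infty$, and for every $\sigma\in\mbN^\mbN$ the compact set
$\bigcap_k\overline{T_{\sigma|k}}$ is contained in $T$.
\end{lemma}

\begin{proof}
There is a continuous bijection $\pi$ of a closed set $Z\subseteq\mbN^\mbN$
onto $T$, and it maps Borel sets to Borel sets
\citep[13.7, 15.1]{Kechris}. For $s$ of length $k$ put
$T_s=\pi\{z\in Z\mid z_i\le s_i\text{ for }i\le k\}$. If
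$y\in\bigcap_k\overline{T_{\sigma|k}}$, choose $z^k\in Z$ with
$z^k_i\le\sigma_i$ for $i\le k$ and $\pi(z^k)\to y$. Each coordinate of
$z^k$ is bounded in $k$, so a subsequence converges to some $z\in Z$. Then
$y=\pi(z)\in T$.
\end{proof}

\subsection{Sufficient $\sigma$-algebras}

A sub-$\sigma$-algebra $\mcG$ is {\em sufficient} for a family of
probability measures if one $\mcG$-measurable probability kernel is a
regular conditional probability given $\mcG$ for every member of the
family.

\section{The problem}
\label{sec:problem}

Let $X=(X_1,X_2,\dots)$ be the coordinates of
$\mcA=\prod_{j\ge1}\{1,\dots,L_j\}$, where the $L_j$ are finite. Put
$\mcF^n=\sigma(X_1,\dots,X_n)$, $\mcF^\infty=\mcB(\mcA)$ and
$\mcF^\infty_m=\sigma(X_m,X_{m+1},\dots)$. The tail $\sigma$-algebra is
$\mcX=\bigcap_m\mcF^\infty_m$.

Let $P$ be the set of arrays $\beta=(\beta_{jl})$ with $\beta_{jl}\ge0$ and
$\sum_l\beta_{jl}=1$ for all $j$. It is compact and metrizable in the
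product topology. Under $\Pb_\beta$, the $X_j$ are independent and
$\Pb_\beta(X_j=l)=\beta_{jl}$. By the monotone class theorem,
$\beta\mapsto\Pb_\beta(A)$ is Borel for Borel $A$. The letter $\theta$
always denotes a {\em coordinate function} $\beta\mapsto\beta_{jl}$.

A Borel set $Q\subseteq P$ is {\em measure-convex} if the coordinatewise
barycenter $\int\beta\,\mu(d\beta)$ lies in $Q$ for every $\mu\in\mcP(Q)$.
Every closed convex set has this property. From now on $Q$ is a nonempty
measure-convex Borel set. The setting of \citet{KYA} is, up to a linear
change of coordinates, the intersection of $P$ with a finite-dimensional
subspace.

We call $Q$ {\em dominated} if there is $\lambda\in Q$ such that each
$\beta\in Q$ satisfies $\beta\le C_\beta\lambda$ coordinatewise for some
finite $C_\beta$. This is a condition on the arrays; it does not ask that
$\Pb_\beta\ll\Pb_\lambda$. A finite-dimensional $Q$ is dominated by any
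point of its relative interior. In any dimension, $Q$ is dominated as soon
as {\em one} of its members has entries bounded away from zero.

For example, let the variables be binary with success probabilities
$g(u_j)$, where the $u_j$ are distinct and dense in $[0,1]$ and $g$ ranges
over all continuous functions from $[0,1]$ to $[0,1]$. This family is
measure-convex, dominated and pairwise orthogonal, while its closure is the
whole of $P$. Thus one cannot reduce to the compact case by taking
closures.

For $\mu\in\mcP(Q)$, let $(G,X)$ have the joint distribution
$\nu(d\beta,dx)=\mu(d\beta)\Pb_\beta(dx)$. Put
\[
e_n=\Ex(G\mid\mcF^n),\qquad e_\infty=\Ex(G\mid\mcF^\infty).
\]
These are barycenters of conditional distributions of $G$, so they take
values in $Q$. Their distributions are denoted by $\hat\mu_n$ and
$\hat\mu_\infty$. By martingale convergence $e_n\to e_\infty$ almost
surely, and therefore
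\begin{equation}
\label{eq:levy}
\hat\mu_n\xrightarrow{w}\hat\mu_\infty .
\end{equation}
The first question is when this limit equals $\mu$.

The second question involves no mixing distribution. We call
$D\subseteq P$ {\em recoverable} if there is an $\mcX$-measurable mapping
$\varphi:\mcA\to P$ such that
\begin{equation}
\label{eq:recover}
\Pb_\beta(\varphi=\beta)=1\qquad\text{for every }\beta\in D .
\end{equation}
The sets $\varphi^{-1}(\beta)$ are then disjoint tail sets carrying the
measures $\Pb_\beta$. We ask when $Q$ itself is recoverable.

The answers use the quantities
\[
H(\beta',\beta'')=\prod_j\sum_l\sqrt{\beta'_{jl}\beta''_{jl}},
\qquad
H^+_I(\beta',\beta'')=\sum_{j\in I}\sum_l
\Bigl(\sqrt{\beta'_{jl}}-\sqrt{\beta''_{jl}}\Bigr)^2,
\]
where $I$ is a set of indices, omitted when it contains all of them. The
$j$th factor of $H$ equals $1-\frac12H^+_{\{j\}}$. Since $H$ is the
Hellinger integral of the two product measures,
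$\Pb_{\beta'}\perp\Pb_{\beta''}$ if and only if $H(\beta',\beta'')=0$
\citep{Kakutani}.

\section{Main theorem}
\label{sec:main}

The conditions below fall into three groups. Conditions
(\ref{c:conv})--(\ref{c:suff}) concern one mixing distribution at a time.
Conditions (\ref{c:orth})--(\ref{c:sum}) concern pairs of parameters.
Conditions (\ref{c:rec}) and (\ref{c:suffall}) concern the whole family,
with no exceptional set.

The first two groups are those of \citet{KYA}. Their list contains two
further restatements of (\ref{c:cond}), which we omit: that $\nu$ is
carried by the graph of $e_\infty$, and that the conditional distribution
of $G$ given $X$ is a point mass.

\begin{theorem}
\label{th:main}
Let $Q\subseteq P$ be a nonempty measure-convex Borel set, of any
dimension. Consider the conditions:
\begin{enumerate}
\item\label{c:conv}
$\hat\mu_n\xrightarrow{w}\mu$ for all $\mu\in\mcP(Q)$.
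\item\label{c:eq}
$\hat\mu_\infty=\mu$ for all $\mu\in\mcP(Q)$.
\item\label{c:cond}
$G=e_\infty$ $\nu$-a.s.\ for all $\mu\in\mcP(Q)$.
\item\label{c:suff}
Each $\mu\in\mcP(Q)$ is carried by a Borel set $Q_1\subseteq Q$ such that
$\mcX$ is sufficient for $\{\Pb_\beta\}_{\beta\in Q_1}$.
\item\label{c:orth}
$\Pb_{\beta'}\perp\Pb_{\beta''}$ for all distinct $\beta',\beta''\in Q$.
\item\label{c:prod}
$H(\beta',\beta'')=0$ for all distinct $\beta',\beta''\in Q$.
\item\label{c:sum}
$H^+(\beta',\beta'')=\infty$ for all distinct $\beta',\beta''\in Q$.
\item\label{c:rec}
$Q$ is recoverable.
\item\label{c:suffall}
$\mcX$ is sufficient for the whole family $\{\Pb_\beta\}_{\beta\in Q}$.
\end{enumerate}
Then the following hold.
\begin{itemize}
\item[(A)] Conditions (\ref{c:conv})--(\ref{c:sum}) are equivalent.
Conditions (\ref{c:rec}) and (\ref{c:suffall}) are equivalent and imply the
others.
\item[(B)] If $Q$ is dominated or $\sigma$-compact, all nine conditions are
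equivalent.
\item[(C)] With all $L_j=2$, there is a measure-convex Borel set $Q$ that
satisfies (\ref{c:conv})--(\ref{c:sum}), but for which no Borel mapping
$\varphi:\mcA\to P$ satisfies $\Pb_\beta(\varphi=\beta)=1$ for all
$\beta\in Q$.
\end{itemize}
\end{theorem}

\begin{proof}
The lemmas cited here are proved in the next section.

\medskip
(\ref{c:conv})$\Leftrightarrow$(\ref{c:eq}). This follows from
(\ref{eq:levy}).

\medskip
(\ref{c:eq})$\Leftrightarrow$(\ref{c:cond}). Clearly (\ref{c:cond}) implies
(\ref{c:eq}). Conversely, $\theta(e_\infty)$ is an orthogonal projection of
$\theta(G)$, so under (\ref{c:eq}) every coordinate satisfies
\[
\Ex\bigl(\theta(G)-\theta(e_\infty)\bigr)^2
=\int\theta^2\,d\mu-\int\theta^2\,d\hat\mu_\infty=0 .
\]

\medskip
(\ref{c:cond})$\Rightarrow$(\ref{c:orth}). Let $\mu$ give mass $\frac12$ to
each of $\beta'$ and $\beta''$. The disjoint sets $\{e_\infty=\beta'\}$ and
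$\{e_\infty=\beta''\}$ carry $\Pb_{\beta'}$ and $\Pb_{\beta''}$.

\medskip
(\ref{c:orth})$\Leftrightarrow$(\ref{c:prod})$\Rightarrow$(\ref{c:sum}).
The equivalence was recalled in section \ref{sec:problem}, and the
implication is lemma \ref{lm:prodsum}.

\medskip
(\ref{c:sum})$\Rightarrow$(\ref{c:suff}). By inner regularity, $\mu$ is
carried by a $\sigma$-compact set $Q_1\subseteq Q$. Apply lemmas
\ref{lm:sigma} and \ref{lm:suff}.

\medskip
(\ref{c:suff})$\Rightarrow$(\ref{c:cond}). By lemma \ref{lm:suff}, $Q_1$ is
recoverable. Hence $G=\varphi(X)$ $\nu$-a.s., and $G=e_\infty$ $\nu$-a.s.

\medskip
(\ref{c:rec})$\Leftrightarrow$(\ref{c:suffall})$\Rightarrow$(\ref{c:suff}).
The equivalence is lemma \ref{lm:suff}. For the implication take $Q_1=Q$.
This completes (A).

\medskip
For (B), the implication (\ref{c:sum})$\Rightarrow$(\ref{c:rec}) is lemma
\ref{lm:dominated} in the dominated case and lemma \ref{lm:sigma} in the
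$\sigma$-compact case. Part (C) follows from (A) and lemmas
\ref{lm:example} and \ref{lm:noBorel}.
\end{proof}

\section{Auxiliary lemmas}
\label{sec:lemmas}

\subsection{Hellinger integrals and tail statistics}

The first lemma and its proof by interior points of a segment come from
\citet[section 5.1]{KYA}.

\begin{lemma}
\label{lm:prodsum}
Condition (\ref{c:prod}) implies condition (\ref{c:sum}).
\end{lemma}

\begin{proof}
Suppose $\beta'\ne\beta''$ and $H^+(\beta',\beta'')<\infty$. Let
$\gamma',\gamma''\in Q$ be the points that trisect the segment from
$\beta'$ to $\beta''$. Termwise comparison gives
$H^+(\gamma',\gamma'')<\infty$. The two points have the same zero entries,
so every factor $1-\frac12H^+_{\{j\}}(\gamma',\gamma'')$ is positive. Hence
$H(\gamma',\gamma'')>0$.
\end{proof}

We shall twice use the elementary inequality
\begin{equation}
\label{eq:elem}
(\sqrt a-\sqrt b)^2=\frac{(a-b)^2}{(\sqrt a+\sqrt b)^2}
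\le\frac{(a-b)^2}{2z}\qquad\text{if }a,b\ge z/2>0 .
\end{equation}

The next lemma is essentially the argument of \citet[section 5.5]{KYA}.

\begin{lemma}
\label{lm:suff}
A set $D\subseteq P$ is recoverable if and only if $\mcX$ is sufficient for
$\{\Pb_\beta\}_{\beta\in D}$.
\end{lemma}

\begin{proof}
By the zero-one law, $\Pb_\beta(A\mid\mcX)=\Pb_\beta(A)$ $\Pb_\beta$-a.s.
So if $\varphi$ satisfies (\ref{eq:recover}), the kernel
$\Pb_{\varphi(x)}(A)$ shows sufficiency. Conversely, if a kernel
$\Pi(x,A)$ shows sufficiency, then $\varphi(x)_{jl}=\Pi(x,\{X_j=l\})$
satisfies (\ref{eq:recover}).
\end{proof}

\begin{lemma}
\label{lm:limit}
Suppose that for every coordinate $\theta$ there are
$\mcF^\infty_m$-measurable real functions $S_m$, $m\ge1$, such that
$\sum_m\Ex_\beta(S_m-\theta(\beta))^2<\infty$ for all $\beta\in D$. Then
$D$ is recoverable.
\end{lemma}

\begin{proof}
The function $\limsup_mS_m$ is $\mcX$-measurable and equals $\theta(\beta)$
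$\Pb_\beta$-a.s.\ for $\beta\in D$. Let $\varphi$ be the array of these
countably many functions when that array lies in $P$, and a fixed point of
$P$ otherwise.
\end{proof}

\subsection{Additive statistics}

For an array $h$ with finitely many nonzero entries, write
$\langle h,\beta\rangle=\sum_{j,l}h_{jl}\beta_{jl}$ and
$h(X)=\sum_jh_{jX_j}$. By independence,
\begin{equation}
\label{eq:var}
\Ex_\beta h(X)=\langle h,\beta\rangle,\qquad
\Ex_\beta\bigl(h(X)-\langle h,\beta\rangle\bigr)^2
\le\sum_{j,l}\beta_{jl}h_{jl}^2 .
\end{equation}
Let $\mcS_I$ be the space of {\em additive statistics} $c+h(X)$, where
$c\in\mbR$ and $h_{jl}=0$ for $j\notin I$. Define the Hellinger modulus
\[
\omega_I(\theta)=\sup\bigl\{|\theta(\beta')-\theta(\beta'')|\bigm|
\beta',\beta''\in Q,\ H^+_I(\beta',\beta'')\le1\bigr\}.
\]
The following is a version, for a fixed mixing distribution, of the duality
used by \citet{JN} and \citet{PW}.

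\begin{lemma}
\label{lm:additive}
For every $\mu\in\mcP(Q)$, the distance from $\theta(G)$ to $\mcS_I$ in
$L^2(\nu)$ is at most $\omega_I(\theta)$.
\end{lemma}

\begin{proof}
Suppose the distance $r$ is positive. There is $Z\in L^2(\nu)$ of norm one,
orthogonal to $\mcS_I$, with $\Ex Z\theta(G)=r$. Put $\lambda=\Ex G$ and
$d=\Ex(ZG)$. If $\lambda_{jl}=0$ then $G_{jl}=0$ a.s., and we omit such
entries. For finitely supported $h$ vanishing outside $I$, orthogonality
and (\ref{eq:var}) give
\[
\langle h,d\rangle^2
=\Bigl(\Ex\,Z\bigl(\langle h,G\rangle-h(X)\bigr)\Bigr)^2
\le\sum_{j,l}\lambda_{jl}h_{jl}^2 .
\]
Taking $h_{jl}=d_{jl}/\lambda_{jl}$ on finite sets of entries, we get
$\sum_{j\in I}\sum_ld_{jl}^2/\lambda_{jl}\le1$.

Since $\Ex Z=0$, the positive and negative parts $Z^\pm$ have a common mean
$c\le\frac12$. The arrays $\beta^\pm=\Ex\bigl[(1-c+Z^\pm)G\bigr]$ are
barycenters of probability measures on $Q$, so they lie in $Q$. They
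satisfy $\beta^\pm\ge\lambda/2$ and $\beta^+-\beta^-=d$. By
(\ref{eq:elem}), $H^+_I(\beta^+,\beta^-)\le\frac12$. Therefore
$r=\theta(\beta^+)-\theta(\beta^-)\le\omega_I(\theta)$.
\end{proof}

\begin{lemma}
\label{lm:sigma}
Under condition (\ref{c:sum}), every $\sigma$-compact subset of $Q$ is
recoverable.
\end{lemma}

\begin{proof}
Write the subset as an increasing union of compact sets $K_m$. For
$I=\{m,m+1,\dots\}$, condition (\ref{c:sum}) gives $\omega_I(\theta)=0$,
because the omitted terms of $H^+$ have a finite sum. The risk
$R(S,\beta)=\Ex_\beta(S-\theta(\beta))^2$ is convex in $S\in\mcS_I$ and
continuous in $\beta$. By lemma \ref{lm:additive} and (\ref{eq:minimax}),
some $S_m\in\mcS_I$ has risk at most $2^{-m}$ on $K_m$. Each $S_m$ is
bounded, so lemma \ref{lm:limit} applies.
\end{proof}

\subsection{Orthogonality in aggregate without compactness}

To pass from compact sets to Borel sets, we need a property of a set of
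parameters that survives increasing unions. A bound on the risk is not
suitable, since a sequence of statistics with small risk need not have a
limit common to all the $\Pb_\beta$. We therefore record the random part of
the error as a vector in one Hilbert space and take limits there. This
replaces the medial limit in Mokobodzki's argument.

\begin{lemma}
\label{lm:weights}
Suppose there are weights $w_{jl}>0$ such that
$C_\beta=\sup_{j,l}\beta_{jl}/w_{jl}$ is finite for each $\beta\in Q$, and
\begin{equation}
\label{eq:weights}
\sum_{j,l}\frac{(\beta'_{jl}-\beta''_{jl})^2}{w_{jl}}=\infty
\qquad\text{for all distinct }\beta',\beta''\in Q .
\end{equation}
Then $Q$ is recoverable.
\end{lemma}

\begin{proof}
Fix $\theta$, $m$ and $\eps>0$. Let $\mcH$ be the Hilbert space of arrays
$h=(h_{jl})_{j\ge m}$ with $\|h\|^2=\sum w_{jl}h_{jl}^2<\infty$. For
$\beta\in Q$ and finitely supported $h$, put
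$N_\beta h=h(X)-\langle h,\beta\rangle$. By (\ref{eq:var}), $N_\beta$
extends to a linear operator from $\mcH$ to $L^2(\Pb_\beta)$ of norm at
most $\sqrt{C_\beta}$.

Call $D\subseteq Q$ {\em good} if there are an $\mcF^\infty_m$-measurable
function $S:\mcA\to\mbR$ and a vector $h\in\mcH$ with $\|h\|\le\eps$ such
that
\begin{equation}
\label{eq:good}
|S-N_\beta h-\theta(\beta)|\le\eps\quad\Pb_\beta\text{-a.s.,}
\qquad\text{for every }\beta\in D .
\end{equation}
Subsets of good sets are good. We show in three steps that $Q$ is good.

\medskip
{\em Step 1: every compact $K\subseteq Q$ lies in an open set
$O\subseteq P$ such that $O\cap Q$ is good.}
We may assume $K\ne\varnothing$. In the Banach space $C(K)\oplus\mcH$,
consider the subspace of pairs $(c+\langle h,\cdot\rangle,h)$ with
$c\in\mbR$ and $h$ finitely supported. A continuous functional vanishing on
it is a pair $(\tau,u)$, where $\tau$ is a signed measure on $K$,
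$u\in\mcH$, and
\[
\tau(K)=0,\qquad
\int\beta_{jl}\,\tau(d\beta)=-w_{jl}u_{jl}\quad(j\ge m).
\]
Thus $d=\int\beta\,\tau(d\beta)$ satisfies $\sum d_{jl}^2/w_{jl}<\infty$.
The positive and negative parts of $\tau$ have equal mass, so by measure
convexity $d$ is a multiple of a difference of two points of $Q$. Now
(\ref{eq:weights}) forces $d=0$, and in particular $\int\theta\,d\tau=0$.

By the Hahn--Banach theorem, $(\theta,0)$ lies in the closure of the
subspace. Hence there are $c$ and a finitely supported $h$ with
$\|h\|<\eps$ such that the open set
$O=\{\beta\in P\mid|c+\langle h,\beta\rangle-\theta(\beta)|<\eps\}$
contains $K$. With $S=c+h(X)$, condition (\ref{eq:good}) holds on
$O\cap Q$.

\medskip
{\em Step 2: the union of an increasing sequence of good sets is good.}
Let $(S_n,h_n)$ satisfy (\ref{eq:good}) on $D_n$, where
$D_1\subseteq D_2\subseteq\cdots$. Choose $h$ with $\|h\|\le\eps$ and
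convex combinations $h'_n$ of $h_n,h_{n+1},\dots$ with
$\|h'_n-h\|\le2^{-n}$. Let $S'_n$ be the same combinations of
$S_n,S_{n+1},\dots$. Then $(S'_n,h'_n)$ satisfies (\ref{eq:good}) on $D_n$.
For {\em every} $\beta\in Q$,
\[
\sum_n\Ex_\beta(N_\beta h'_n-N_\beta h)^2\le C_\beta\sum_n4^{-n}<\infty,
\]
so $N_\beta h'_n\to N_\beta h$ $\Pb_\beta$-a.s. Put $S=\limsup_nS'_n$ where
this is finite, and $S=0$ elsewhere. Then $(S,h)$ satisfies (\ref{eq:good})
on $\bigcup_nD_n$.

\medskip
{\em Step 3: $Q$ is good.}
Let $T_s$ be the sets of lemma \ref{lm:scheme} for $T=Q$. If $Q$ is not
good, step 2 lets us choose $\sigma$ term by term so that no
$T_{\sigma|k}$ is good. Apply step 1 to
$K=\bigcap_k\overline{T_{\sigma|k}}\subseteq Q$. The compact sets
$\overline{T_{\sigma|k}}$ decrease to $K$, so one of them lies in $O$. The
corresponding $T_{\sigma|k}$ is good, a contradiction.

\medskip
Taking $\eps=2^{-m}$, we obtain $\mcF^\infty_m$-measurable statistics whose
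risk at each $\beta\in Q$ is at most $4^{-m}(1+\sqrt{C_\beta})^2$. Lemma
\ref{lm:limit} completes the proof.
\end{proof}

\begin{lemma}
\label{lm:dominated}
If $Q$ is dominated and satisfies condition (\ref{c:sum}), then it is
recoverable.
\end{lemma}

\begin{proof}
Let $\lambda$ dominate $Q$. Put $w_{jl}=\lambda_{jl}$ if $\lambda_{jl}>0$.
Otherwise put $w_{jl}=1$; such entries vanish on all of $Q$. For distinct
$\beta',\beta''\in Q$, condition (\ref{c:sum}) and inequality
(\ref{eq:elem}) give
\[
\infty=H^+\Bigl(\frac{\beta'+\lambda}2,\frac{\beta''+\lambda}2\Bigr)
\le\frac18\sum_{j,l}\frac{(\beta'_{jl}-\beta''_{jl})^2}{w_{jl}} .
\]
So lemma \ref{lm:weights} applies.
\end{proof}

\subsection{A pairwise orthogonal family of binary distributions}
\label{subsec:family}

The rest of this section proves (C). The variables are binary and indexed
by the set of {\em items}
\[
V=\{(i,a,b)\in\mathbb{Z}^3\mid0\le i\le a<b\}.
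\]
The item $(i,a,b)$ has {\em color} $i$, {\em starts} at $a$, and
{\em covers} the integers $n$ with $a\le n<b$. List the items as
$v_1,v_2,\dots$ in nondecreasing order of $b$. Each $b\ge1$ occurs a finite
positive number of times, so the color of $v_i$ is less than $i$.

We identify an outcome with the set $X\subseteq V$ of items that show a
success. We identify $P$ with $[0,1]^V$ through
$\beta_v=\Pb_\beta(v\in X)$. Let $M_{i,n}(\beta)$ be the sum of $\beta_v$
over the items of color $i$ that cover $n$. Define $Q$ as the set of
$\beta$ satisfying
\begin{equation}
\label{eq:Q}
M_{i,n}(\beta)\le1\quad(i,n\ge0),\qquad
\lim_{n\to\infty}M_{i,n}(\beta)=2^{-i-2}\beta_{v_i}\quad(i\ge1).
\end{equation}
Thus each entry of $\beta$ is recorded as the limiting mass of one color.
No limit is prescribed for color $0$.

\begin{lemma}
\label{lm:example}
The set $Q$ defined by (\ref{eq:Q}) is nonempty, Borel and measure-convex,
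and it satisfies condition (\ref{c:sum}).
\end{lemma}

\begin{proof}
The set is Borel and contains $0$. The sums $M_{i,n}$ commute with
barycenters by Tonelli's theorem, and their limits do so by bounded
convergence. Hence $Q$ is measure-convex.

Let $\beta',\beta''\in Q$ and $H^+(\beta',\beta'')<\infty$. By the
Cauchy--Schwarz inequality and the bound $M_{i,n}\le1$,
\[
|M_{i,n}(\beta')-M_{i,n}(\beta'')|^2\le
4\sum_{v\text{ covers }n}
\Bigl(\sqrt{\beta'_v}-\sqrt{\beta''_v}\Bigr)^2 .
\]
Each item covers finitely many integers, so the right side tends to $0$.
By (\ref{eq:Q}), $\beta'_{v_i}=\beta''_{v_i}$ for every $i$.
\end{proof}

\subsection{Insensitivity to distant items}

Like \citet{Blackwell}, we use Baire category to defeat an arbitrary Borel
statistic. Independence prevents us from inserting long correlated blocks
into the sample. Instead we show that, against a generic sparse background,
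a given event hardly notices a bounded number of distant extra successes.

Let $\Gamma$ be the set of $\gamma\in[0,1]^V$ for which the sums
$\sum_{v\text{ covers }n}\gamma_v$ are finite and tend to $0$ as
$n\to\infty$. With the distance given by the norm
\[
\|\gamma\|=\sup_n\sum_{v\text{ covers }n}|\gamma_v|,
\]
$\Gamma$ is a complete metric space. Finitely supported vectors are dense
in it, so it is separable. Its inclusion in $P$ is continuous.

Let $\mcJ_{r,t}$ be the countable family of sets of at most $r$ items, all
starting at $t$ or later.

\begin{lemma}
\label{lm:generic}
Let $A\subseteq\mcA$ be Borel and $r\ge0$. For a comeager set of
$\gamma\in\Gamma$,
\[
\Delta_{r,t}(\gamma):=\sup_{J\in\mcJ_{r,t}}
\bigl|\Pb_\gamma(X\cup J\in A)-\Pb_\gamma(A)\bigr|
\longrightarrow0\qquad(t\to\infty).
\]
\end{lemma}

\begin{proof}
Write $f(\gamma,J)=\Pb_\gamma(X\cup J\in A)$ and
$f(\gamma)=f(\gamma,\varnothing)$. These functions of $\gamma$ are Borel,
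and so is the set $\Gamma_r$ on which $\Delta_{r,t}\to0$. We use induction
on $r$, starting from $\Gamma_0=\Gamma$.

Suppose $\Gamma_{r-1}$ is comeager and $\Gamma_r$ is not. At a point of
$\Gamma_{r-1}\setminus\Gamma_r$, the failure of convergence is caused by
sets of exactly $r$ items. So, after replacing $A$ by its complement if
necessary, there is $\eta>0$ for which the Borel set
\[
B=\bigl\{\gamma\in\Gamma_{r-1}\bigm|\forall t\ \exists J\in\mcJ_{r,t}:
|J|=r,\ f(\gamma,J)>f(\gamma)+\eta\bigr\}
\]
is nonmeager. Choose an open ball $U$, of radius $2\delta$, with
$U\setminus B$ meager. Fix $p\in(0,1)$ with $rp<\delta$.

For a finite set $J$, let $R_J:\Gamma\to\Gamma$ replace $\gamma_v$ by
$p+(1-p)\gamma_v$ for $v\in J$. Topologically, $\Gamma$ is the product of
$[0,1]^J$ with the space of the remaining coordinates. Hence $R_J$ is
continuous and maps nonempty open sets to sets with nonempty interior. It
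follows that preimages of meager sets under $R_J$ are meager. There are
countably many finite compositions of such mappings. We can therefore
choose $\gamma^0$ within distance $\delta$ of the center of $U$ so that
neither $\gamma^0$ nor any of its images under these compositions lies in
$U\setminus B$.

A sample from $\Pb_{R_J\gamma}$ is obtained from a sample from $\Pb_\gamma$
by adding each item of $J$ independently with probability $p$. So if
$J\in\mcJ_{r,t}$, $|J|=r$ and $f(\gamma,J)>f(\gamma)+\eta$, then
\begin{equation}
\label{eq:gain}
\begin{split}
f(R_J\gamma)-f(\gamma)
&=\sum_{J'\subseteq J}p^{|J'|}(1-p)^{r-|J'|}
\bigl(f(\gamma,J')-f(\gamma)\bigr)\\
&\ge p^r\eta-\Delta_{r-1,t}(\gamma).
\end{split}
\end{equation}

We have $\gamma^0\in B$. Suppose that
$\gamma^k=R_{J_k}\cdots R_{J_1}\gamma^0\in B$ has been constructed. Take
$t$ larger than all integers covered by items of $J_1,\dots,J_k$, and so
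large that $\Delta_{r-1,t}(\gamma^k)<p^r\eta/2$. Take
$J_{k+1}\in\mcJ_{r,t}$ as in the definition of $B$, and put
$\gamma^{k+1}=R_{J_{k+1}}\gamma^k$. Each integer is covered by items from
at most one of the sets $J_1,\dots,J_{k+1}$, so
$\|\gamma^{k+1}-\gamma^0\|\le rp<\delta$. Thus $\gamma^{k+1}\in U$, and by
the choice of $\gamma^0$ it lies in $B$.

The construction never stops, and by (\ref{eq:gain}) each step increases
$f$ by at least $p^r\eta/2$. This contradicts $f\le1$.
\end{proof}

\subsection{Absence of a Borel statistic}

Given integers $0=t_0<t_1<\cdots$, define the {\em blocks}
\[
W_k=\{(i,t_k,t_{k+1})\mid0\le i\le k\}\subseteq V\qquad(k\ge1),
\]
and put $W_{<k}=\bigcup_{1\le q<k}W_q$. Call $c=(c_0,c_1,\dots)$
{\em admissible} if $c_i\ge0$ and $\sum_ic_i\le\frac12$. For
$\gamma\in\Gamma$ and admissible $c$, define $\beta[c]\in P$ by
\begin{equation}
\label{eq:betac}
\beta[c]_v=
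\begin{cases}
c_i+(1-c_i)\gamma_v&\text{if $v$ lies in a block and has color $i$,}\\
\gamma_v&\text{if $v$ lies in no block.}
\end{cases}
\end{equation}

\begin{lemma}
\label{lm:blocks}
For every Borel set $A\subseteq\mcA$ there are $\gamma\in\Gamma$ with
$\|\gamma\|<\frac12$, a sequence $(t_k)$, and a set
$T\in\{A,\mcA\setminus A\}$ such that $\Pb_{\beta[c]}(T)\ge\frac16$ for all
admissible $c$.
\end{lemma}

\begin{proof}
{\em Choice of $\gamma$ and $T$.}
Apply lemma \ref{lm:scheme} to both $A$ and its complement. For each of the
resulting sets $E$ and each finite $F\subseteq V$, apply lemma
\ref{lm:generic} to the event $\{X\cup F\in E\}$, for all $r$. Choose
$\gamma$ with $\|\gamma\|<\frac12$ in the intersection of these countably
many comeager sets. Choose $T\in\{A,\mcA\setminus A\}$ with
$\Pb_\gamma(T)\ge\frac12$, and let $T_s$ be its approximating sets.

Call a pair $(s,F)$, with $F$ finite, {\em heavy} if
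$\Pb_\gamma(X\cup F\in T_s)>\frac13$. The pair
$(\varnothing,\varnothing)$ is heavy, and every heavy pair has two
properties.
\begin{itemize}
\item[(i)] Some extension $s^+(s,F)$ of $s$ by one term forms a heavy pair
with $F$. This holds because $T_{sn}$ increases to $T_s$. We fix one such
extension.
\item[(ii)] For every $r$ and all sufficiently large $t$, the pair
$(s,F\cup J)$ is heavy for all $J\in\mcJ_{r,t}$. This holds by the choice
of $\gamma$.
\end{itemize}

\medskip
{\em Choice of the blocks.}
We construct $t_k$ together with increasing finite sets $\Sigma_k$ of
finite sequences, starting with $t_0=0$ and $\Sigma_0=\{\varnothing\}$.
Suppose $t_0,\dots,t_k$ and $\Sigma_k$ are known. Then $W_{<k}$ is known
too. Put
\[
\Sigma_{k+1}=\Sigma_k\cup\{s^+(s,F)\mid s\in\Sigma_k,\
F\subseteq W_{<k},\ (s,F)\text{ heavy}\}.
\]
By (ii), we can choose $t_{k+1}>t_k$ so that, with $r_k=2(k+1)^2$,
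\begin{equation}
\label{eq:stay}
\left.
\begin{array}{l}
s\in\Sigma_{k+1},\quad F\subseteq W_{<k},\\
(s,F)\text{ heavy},\quad J\in\mcJ_{r_k,t_{k+1}}
\end{array}
\right\}
\ \Longrightarrow\ (s,F\cup J)\text{ heavy}.
\end{equation}
None of these choices depends on $c$.

\medskip
{\em Regular sets.}
Let $Y\subseteq\bigcup_kW_k$. Call an index $k$ {\em vacant} if $k=0$ or
$Y\cap W_k=\varnothing$. Call $Y$ {\em regular} if, for every $k\ge0$, one
of the indices $k+1,\dots,2k+2$ is vacant. We claim that
\begin{equation}
\label{eq:regular}
\Pb_\gamma(X\cup Y\in T)\ge\tfrac13\qquad\text{for every regular }Y .
\end{equation}

Let $0=k_0<k_1<\cdots$ be the vacant indices, and put
$F_q=Y\cap W_{<k_q}$. We find sequences $s_q\in\Sigma_{k_q}$ of length $q$,
each extending the previous one, such that $(s_q,F_q)$ is heavy. Start with
$s_0=\varnothing$. Given $s_q$, write $k=k_q$ and put
\[
s_{q+1}=s^+(s_q,F_q)\in\Sigma_{k+1}\subseteq\Sigma_{k_{q+1}} .
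\]
Since $k$ is vacant and $k_{q+1}\le2k+2$, the set $J=F_{q+1}\setminus F_q$
lies in $W_{k+1}\cup\dots\cup W_{2k+1}$. Hence $J\in\mcJ_{r_k,t_{k+1}}$,
and (\ref{eq:stay}) shows that $(s_{q+1},F_{q+1})$ is heavy.

Each event $\{X\cup F_q\in T_{s_q}\}$ has probability greater than
$\frac13$, so with probability at least $\frac13$ infinitely many of them
occur. The sets $T_{s_q}$ decrease and $X\cup F_q\to X\cup Y$ in $\mcA$.
In that case, therefore,
$X\cup Y\in\bigcap_q\overline{T_{s_q}}\subseteq T$. This proves
(\ref{eq:regular}).

\medskip
{\em Conclusion.}
Let $c$ be admissible. Let $Y$ be independent of $X\sim\Pb_\gamma$ and
contain each block item of color $i$ independently with probability $c_i$.
Then $X\cup Y$ has distribution $\Pb_{\beta[c]}$. The indices $k\ge1$ are
vacant independently, each with probability at least
$1-\sum_ic_i\ge\frac12$. So $Y$ fails to be regular with probability at
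most $\sum_{k\ge0}2^{-k-2}=\frac12$. By (\ref{eq:regular}) and Fubini's
theorem, $\Pb_{\beta[c]}(T)\ge\frac16$.
\end{proof}

Define the Borel function $\ell:P\to[0,\infty]$ by
$\ell(\beta)=\limsup_nM_{0,n}(\beta)$.

\begin{lemma}
\label{lm:noBorel}
Let $Q$ be defined by (\ref{eq:Q}). There is no Borel set $A\subseteq\mcA$
such that, for $\beta\in Q$,
\[
\ell(\beta)=0\ \Rightarrow\ \Pb_\beta(A)=1,\qquad
\ell(\beta)=\tfrac14\ \Rightarrow\ \Pb_\beta(A)=0 .
\]
Consequently, no Borel mapping $\varphi$ satisfies (\ref{eq:recover}) with
$D=Q$.
\end{lemma}

\begin{proof}
Given $A$, take $\gamma$, $(t_k)$ and $T$ from lemma \ref{lm:blocks}. Let
$c_0$ be either $0$ or $\frac14$, and define recursively
\[
c_i=2^{-i-2}\beta[c]_{v_i}\qquad(i\ge1).
\]
This makes sense: the color of $v_i$ is less than $i$, so by
(\ref{eq:betac}) the right side involves only $c_0,\dots,c_{i-1}$. The
sequence is admissible, since
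$\sum_ic_i\le\frac14+\sum_{i\ge1}2^{-i-2}=\frac12$.

At most one block item of color $i$ covers a given $n$, and exactly one
does for large $n$. Hence $M_{i,n}(\beta[c])\le\|\gamma\|+c_i\le1$ for all
$n$, and
\[
c_i\le M_{i,n}(\beta[c])\le c_i+M_{i,n}(\gamma)
\]
for large $n$. As $M_{i,n}(\gamma)\to0$, we get
$M_{i,n}(\beta[c])\to c_i$. Thus $\beta[c]\in Q$ and $\ell(\beta[c])=c_0$.

If $T=A$, the choice $c_0=\frac14$ violates the second implication. If
$T=\mcA\setminus A$, the choice $c_0=0$ violates the first. Finally, a
Borel $\varphi$ satisfying (\ref{eq:recover}) on $Q$ would supply the
forbidden set $A=\{x\mid\ell(\varphi(x))=0\}$.
\end{proof}

\section{Discussion}
\label{sec:disc}

\subsection{Exceptional sets}

\citet[section 6.1]{KYA} also phrase their question in terms of the
homomorphism
\[
\mcX\to\mcB(Q),\qquad A\mapsto\{\beta\in Q\mid\Pb_\beta(A)=1\},
\]
and ask whether it is onto, or only onto modulo null sets. For a
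recoverable $Q$ it is onto, since it sends $\varphi^{-1}(B)$ to $B$. By
part (B), this settles the question in their setting. For the set
(\ref{eq:Q}) it is onto modulo the null sets of every $\mu$, by part (A),
but its range omits $\{\beta\in Q\mid\ell(\beta)=0\}$, by lemma
\ref{lm:noBorel}.

The example depends on rare answers. Lemma \ref{lm:weights} with
$w_{jl}=1$ shows that a measure-convex Borel set is recoverable whenever
$\sum_{j,l}(\beta'_{jl}-\beta''_{jl})^2=\infty$ for all pairs of distinct
members. So the example exploits precisely the difference between this
series and the series $H^+$ of square roots.

In the $\sigma$-compact case the disjoint carrying sets have a form like
that in the strong law of large numbers, as requested in
\citet[section 6.4]{KYA}. The set for $\beta$ consists of the outcomes at
which the additive statistics of lemma \ref{lm:sigma} converge to the
coordinates of $\beta$.

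\subsection{Speed of convergence}

Lemma \ref{lm:additive} also determines the worst-case speed of
convergence of $\hat\mu_n$, with constants independent of the dimension.
This is the analogue for $\hat\mu_n$ of the modulus bounds of \citet{DL}.
Let $\rho_\theta(\mu,\mu')$ be the Kantorovich ($L^1$-Wasserstein) distance
between the distributions of $\theta$ under $\mu$ and $\mu'$. Put
$\omega_n=\omega_{\{1,\dots,n\}}(\theta)$.

\begin{proposition}
For every measure-convex Borel set $Q$ and every $n$,
\[
\frac{\omega_n}{16}\le\sup_{\mu\in\mcP(Q)}\rho_\theta(\hat\mu_n,\mu)
\le\omega_n .
\]
If $Q$ is closed and satisfies condition (\ref{c:sum}), then
$\omega_n\to0$, so the convergence is uniform in $\mu$.
\end{proposition}

\begin{proof}
The upper bound follows from lemma \ref{lm:additive}, because $\theta(e_n)$
is the best $\mcF^n$-measurable approximation of $\theta(G)$ in
$L^2(\nu)$.

For the lower bound, let $\mu$ be uniform on two points with
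$H^+_{\{1,\dots,n\}}(\beta',\beta'')\le1$. Let $p'$ and $p''$ be the two
probability mass functions of $(X_1,\dots,X_n)$. The distance
$\rho_\theta(\hat\mu_n,\mu)$ is at least the mean distance from
$\theta(e_n)$ to the set $\{\theta(\beta'),\theta(\beta'')\}$. This mean
equals $\frac12|\theta(\beta')-\theta(\beta'')|\sum\min(p',p'')$. By the
Cauchy--Schwarz inequality,
\[
\sum\min(p',p'')\ge\frac12\Bigl(\sum\sqrt{p'p''}\Bigr)^2
=\frac12\prod_{j\le n}\Bigl(1-\frac12H^+_{\{j\}}\Bigr)^2\ge\frac18 .
\]

Finally, let $Q$ be closed and $\eps>0$. The sets of pairs in $Q\times Q$
with $H^+_{\{1,\dots,n\}}\le1$ and
$|\theta(\beta')-\theta(\beta'')|\ge\eps$ are compact and decrease in $n$.
Under condition (\ref{c:sum}) their intersection is empty, so one of them
is empty.
\end{proof}

\subsection{The role of measure convexity}

Ordinary convexity would not suffice for the theorem. The following example
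is a binary version of the problem of a trail in a tree
\citep[see][section 7]{LPP}. Index the variables by nonempty finite binary
words. For $z\in\{0,1\}^\mbN$, let $\beta^z$ give success probability
$\frac34$ to the prefixes of $z$ and $\frac12$ to all other words. The
convex hull of the compact set $\{\beta^z\}$ is $\sigma$-compact and
dominated. Two distinct members of it give different weights to some $z$,
so they differ by a fixed amount at all long prefixes of $z$. Hence the
hull is pairwise orthogonal.

Let $z$ be uniformly distributed, and condition on $z_1=i$. On the words of
length at most $n$, the density of the resulting mixture with respect to
fair coin tossing has second moment $\Ex(5/4)^{\min(\kappa,n)}$. Here
$\kappa$ is the length of the common prefix of two independent paths
starting with $i$, and it equals $k\ge1$ with probability $2^{-k}$. These
moments are bounded by $\sum_k(5/8)^k$, so the mixture has a density $Z_i$.
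This density depends only on words starting with $i$. Therefore $Z_0$ and
$Z_1$ are independent under fair coin tossing, and $\Ex Z_0Z_1=1$.

The two conditional mixtures are thus not orthogonal, and $z_1$ is not a
function of the outcome. It follows that $G\ne e_\infty$ with positive
probability and, as in the proof of theorem \ref{th:main}, that
$\hat\mu_\infty\ne\mu$ as measures on $P$. The same example shows that
compactness, continuity and pairwise orthogonality do not make the above
homomorphism onto modulo null sets, contrary to a remark in
\citet[section 6.2]{KYA}.

\end{document}
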